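# A short proof of existence, uniqueness and the Tyler limit for the shrinkage fixed-point estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pascal, Chitour and Quek determined the values of the shrinkage parameter $\beta$ for which the diagonally loaded Tyler equation can be solved. They also showed that the solution is unique, and that it tends to a normalized Tyler estimator as $\beta\to0$. This paper proves their whole theorem without a likelihood function, derivatives or convexity. Started at $\beta I$, the fixed-point iteration increases, so the inverses of the iterates converge. One trace inequality shows that their limit is invertible, and the same inequality handles $\beta\to0$. No property of Tyler's estimator is assumed: its existence and uniqueness come out of the proof. The argument covers real and complex data, and gives a geometric convergence rate for the algorithm.

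## I. Introduction

Adaptive signal processing needs covariance estimates that withstand heavy tails and outliers. The $M$-estimators of Maronna and Huber [1], [2] were designed for such data, as was Tyler's estimator [3], known in radar as the Fixed-Point Estimator (FPE) [4]. The FPE requires the sample size $N$ to exceed the dimension $m$. Abramovich and Spencer [5] removed this restriction by diagonal loading, and Chen, Wiesel and Hero [6] proved the convergence of a trace-normalized version of the loaded iteration.

The loaded equation itself was solved by Pascal, Chitour and Quek [7]. They maximize a likelihood-type function, with separate boundary estimates for $N>m$ and $N\le m$. Uniqueness comes from a Hessian computation and the mountain-pass theorem. The limit $\beta\to0$ comes from a determinant bound and the theory of the FPE in [4].

Ollila and Tyler [8] and Sun, Babu and Palomar [9] treated more general samples, and [9] contains short algebraic proofs of uniqueness and necessity. Existence remains the costly step. Both papers minimize a penalized likelihood, and therefore have to show, in the manner of Kent and Tyler [10], that it blows up however the eigenvalues degenerate. Dümbgen and Tyler [11] reduce such verifications to geodesic rays, after developing geodesic convexity. The recent work of Yi and Tyler [12] uses the same framework.

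The present paper replaces both the variational existence argument and the separate analysis of $\beta\to0$ by one short statement, Proposition III.2. It says that an inequality $\Sigma\preceq f_\beta(\Sigma)$, where $f_\beta$ is the fixed-point map, prevents $\Sigma^{-1}$ from approaching a singular matrix. The other steps adapt known ideas. They are proved in full here and credited in Remark III.2.

Section II sets up the problem, and Section III states and proves the theorem. Section IV treats the algorithm and an example, and Section V concludes. Appendices A and B prove two short propositions used in Section III. Appendix C, which the theorem does not need, extends it to arbitrary nonzero samples.

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, the superscript $H$ is the conjugate transpose, and $\mathcal D$ is the set of positive definite Hermitian $m\times m$ matrices over $\mathbb K$. We write $A\preceq B$ if $B-A$ is positive semidefinite. A subspace is *proper* if it differs from $\mathbb K^m$.

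## II. Background

Let $x_1,\dots,x_N\in\mathbb K^m$ be nonzero, and let $\nu(V)$ be the number of indices $n$ with $x_n\in V$. We assume that the samples are in general position: any $\min(m,N)$ of them are linearly independent. Equivalently,

$$
\nu(V)\le\dim V\quad\text{for every proper subspace }V. \tag{1}
$$

This holds almost surely for independent samples with a density. The assumption is implicit in [7], and the theorem is false for unrestricted samples (see Appendix C).

For $\beta\in[0,1]$ and $\Sigma\in\mathcal D$, put

$$
\gamma=(1-\beta)\frac mN,\qquad w_n(\Sigma)=\frac1{x_n^H\Sigma^{-1}x_n},\qquad f_\beta(\Sigma)=\gamma\sum_{n=1}^N w_n(\Sigma)\,x_nx_n^H+\beta I .
$$

The shrinkage FPE is a solution of

$$
\Sigma=f_\beta(\Sigma),\qquad \Sigma\in\mathcal D. \tag{2}
$$

For $\beta=0$, this is Tyler's equation.

The map $(\beta,\Sigma)\mapsto f_\beta(\Sigma)$ is continuous, and $w_n(t\Sigma)=t\,w_n(\Sigma)$ for $t>0$. Since inversion reverses the order on $\mathcal D$,

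$$
A\preceq B\ \Longrightarrow\ w_n(A)\le w_n(B)\text{ for all }n\ \Longrightarrow\ f_\beta(A)\preceq f_\beta(B). \tag{3}
$$

We also use that a decreasing sequence of positive semidefinite matrices converges. Indeed, its quadratic forms converge, and polarization recovers the entries.

## III. Main contribution

We begin with an inequality form of the trace identity observed in [7].

**Proposition III.1.** *Let $\beta\in(0,1]$, and let $\Sigma\in\mathcal D$ satisfy $\Sigma\preceq f_\beta(\Sigma)$. Define the unit vectors $z_n=\Sigma^{-1/2}x_n/\|\Sigma^{-1/2}x_n\|$. Then*

$$
I\preceq\gamma\sum_{n=1}^N z_nz_n^H+\beta\,\Sigma^{-1} \tag{4}
$$

*and $\operatorname{Tr}(\Sigma^{-1})\ge m$. Both are equalities if $\Sigma$ solves (2).*

*Proof.* Multiplying the hypothesis on both sides by $\Sigma^{-1/2}$ gives (4). The trace of (4) reads $m\le(1-\beta)m+\beta\operatorname{Tr}(\Sigma^{-1})$. Both operations preserve equality. ∎

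The following is the main theorem of [7].

**Theorem III.1.** *Assume (1), and let $\bar\beta=\max(0,1-N/m)$.*

1. *For $\beta\in(0,1]$, Eq. (2) has a solution if and only if $\beta>\bar\beta$. The solution $\Sigma(\beta)$ is then unique.*
2. *If $N>m$, then $f_0$ has exactly one fixed point $\Sigma_{FP}\in\mathcal D$ with $\operatorname{Tr}(\Sigma_{FP}^{-1})=m$, and $\Sigma(\beta)\to\Sigma_{FP}$ as $\beta\to0$.*

*Proof.* For $\beta\in(0,1]$, the condition $\beta>\bar\beta$ is the same as $\gamma<1$.

### A. Existence

If $\Sigma$ solves (2), then (4) is an equality. Evaluating its quadratic form at $z_1$ gives

$$
1\ge\gamma+\beta\,z_1^H\Sigma^{-1}z_1>\gamma ,
$$

so the condition is necessary. Sufficiency rests on the next statement, proved in Appendix A.

**Proposition III.2.** *Let $0\le c<1$. Suppose that $\Sigma_k\in\mathcal D$ and $\beta_k\in(0,1]$ satisfy*

$$
\Sigma_k\preceq f_{\beta_k}(\Sigma_k)\quad\text{and}\quad(1-\beta_k)\,m/N\le c
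$$

*for all $k$. If $\Sigma_k^{-1}$ converges to a matrix $P$, then $P\in\mathcal D$.*

Assume $\gamma<1$, and set $\Sigma_0=\beta I$ and $\Sigma_{k+1}=f_\beta(\Sigma_k)$. The definition of $f_\beta$ gives $\Sigma_0\preceq\Sigma_1$. By (3) and induction, $\Sigma_k\preceq\Sigma_{k+1}=f_\beta(\Sigma_k)$ for all $k$. The inverses $\Sigma_k^{-1}$ therefore decrease to a limit $P$. Proposition III.2, with $c=\gamma$, shows that $P\in\mathcal D$. Hence $\Sigma_k\to P^{-1}$, which solves (2) by continuity.

### B. Uniqueness

One comparison, given in Appendix B, covers both the loaded equation and Tyler's equation.

**Proposition III.3.** *Let $A,B\in\mathcal D$ be fixed points of $f_\beta$. If $\beta\in(0,1]$, then $A=B$. If $\beta=0$ and $N>m$, then $A$ and $B$ are proportional.*

Its first assertion completes part 1.

### C. Limit as $\beta\to0$

Let $N>m$, so that $\Sigma(\beta)$ exists for every $\beta\in(0,1]$. By Proposition III.1, $\Sigma(\beta)^{-1}$ stays in the compact set of positive semidefinite matrices of trace $m$. Let $P$ be any accumulation point of $\Sigma(\beta)^{-1}$ as $\beta\to0$. Proposition III.2, with $c=m/N$, shows that $P\in\mathcal D$. Passing to the limit in (2) gives

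$$
P^{-1}=f_0(P^{-1}),\qquad\operatorname{Tr}(P)=m.
$$

Thus $\Sigma_{FP}$ exists, and it is unique by Proposition III.3. The only accumulation point is therefore $\Sigma_{FP}^{-1}$. By compactness $\Sigma(\beta)^{-1}\to\Sigma_{FP}^{-1}$, and so $\Sigma(\beta)\to\Sigma_{FP}$. ∎

**Remark III.1.** The proof is simpler than the earlier ones in three ways.

- Nothing is optimized. The boundary estimates and the differentiation of a likelihood in [7]–[9] disappear, as does the geodesic convexity of [8], [11], [12]. The speeds at which eigenvalues degenerate play no role, because only the kernel of the limit $P$ is examined.
- Proposition III.2 serves for $N>m$, for $N\le m$ and for $\beta\to0$. These take three separate estimates in [7].
- The theory of the FPE [3], [4] is not an input. Its existence and uniqueness under (1) are conclusions.

**Remark III.2.** The following ideas come from earlier work.

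- Monotone iteration as a route to scatter estimators goes back to Maronna [1] and Huber [2, Ch. 8], and Huber rules out degeneration by a trace argument. Tyler's existence proof [3] for $\beta=0$ is also constructive, but uses a normalized iteration.
- Monotonicity likewise underlies Yates's interference functions [13], applied to robust estimation in [14]. That method requires a feasible point, which here would be a matrix $S$ with $f_\beta(S)\preceq S$. Finding one is the whole difficulty, and Proposition III.2 makes it unnecessary.
- Taking the trace of the whitened equation against a projector is the usual proof of *necessary* conditions [9, Prop. 9], [15, App. D]. Here it is applied to the inequality (4) and to the kernel of the limit, and it proves *sufficiency*.
- For $\beta>0$, Proposition III.3 is the argument of [9, Thm. 10]. For $\beta=0$, it is a version of the classical extreme-eigenvalue argument [3].

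## IV. Algorithm analysis and example

### A. Convergence from any starting point

It is also asserted in [7] that the iteration reaches $\Sigma(\beta)$ without trace normalization. Convergence proofs based on the likelihood are given in [9], [12], and a linear rate for sufficiently strong shrinkage in [16]. The standard comparison argument for monotone maps gives a rate for every admissible $\beta$.

**Proposition IV.1.** *Let $\beta\in(\bar\beta,1]$, $\Sigma=\Sigma(\beta)$ and $q=1-\beta/\lambda_{\max}(\Sigma)\in[0,1)$. Given $S_0\in\mathcal D$, choose $r\in[0,1)$ and $s\ge0$ with $(1-r)\Sigma\preceq S_0\preceq(1+s)\Sigma$. Then the iterates $S_{k+1}=f_\beta(S_k)$ satisfy*

$$
(1-rq^k)\,\Sigma\preceq S_k\preceq(1+sq^k)\,\Sigma .
$$

*Proof.* For $u>-1$, the homogeneity of the $w_n$ gives $f_\beta((1+u)\Sigma)=\Sigma+u(\Sigma-\beta I)$. Moreover $0\preceq\Sigma-\beta I\preceq q\Sigma$. The bounds follow from (3) by induction. ∎

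### B. An explicit example

Take $N<m$ orthonormal samples, and let $\Pi$ be the orthogonal projector onto their span. The iterates of Section III-A are

$$
\Sigma_k=a_k\Pi+\beta(I-\Pi),\qquad a_0=\beta,\qquad a_{k+1}=\gamma a_k+\beta .
$$

If $\gamma<1$, then $a_k$ increases to $\beta/(1-\gamma)$. If $\gamma\ge1$, then $a_k\to\infty$ and $\Sigma_k^{-1}$ tends to the singular matrix $\beta^{-1}(I-\Pi)$. So the hypothesis $c<1$ in Proposition III.2 cannot be weakened.

## V. Conclusion

The theorem of Pascal, Chitour and Quek follows from the monotonicity of the fixed-point map, one trace inequality and one comparison of two solutions. The proof is constructive and treats all sample sizes together. It also yields the existence and uniqueness of Tyler's estimator.

## Appendix A: Proof of Proposition III.2

By Proposition III.1, $\operatorname{Tr}(P)\ge m$, so $V=\ker P$ is proper. Let $\Pi$ be the orthogonal projector onto $V$. The matrices $R_k=\Sigma_k^{-1/2}$ are bounded, so after passing to a subsequence they converge to a Hermitian matrix $R$ with $R^2=P$. Then $\ker R=V$ and $\Pi R=0$.

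Write (4) for $\Sigma_k$, multiply it on both sides by $\Pi$, and take the trace. Since $(1-\beta_k)m/N\le c$ and $\beta_k\le1$,

$$
\dim V\le c\sum_{n=1}^N\frac{\|\Pi R_kx_n\|^2}{\|R_kx_n\|^2}+\operatorname{Tr}(\Pi\Sigma_k^{-1}).
$$

The last term tends to $\operatorname{Tr}(\Pi P)=0$. If $x_n\notin V$, then $Rx_n\ne0$, and the $n$th fraction tends to $\|\Pi Rx_n\|^2/\|Rx_n\|^2=0$. Each of the other $\nu(V)$ fractions is at most $1$. Therefore

$$
\dim V\le c\,\nu(V). \tag{5}
$$

By (1), $\dim V\le c\dim V$. As $c<1$, this forces $V=\{0\}$. Since $P$ is positive semidefinite, $P\in\mathcal D$. ∎

## Appendix B: Proof of Proposition III.3

Let $t>0$ be the largest eigenvalue of $B^{-1/2}AB^{-1/2}$. Then $D=tB-A$ is positive semidefinite and singular. The two fixed-point equations and (3) give

$$
D=\gamma\sum_{n=1}^N d_n\,x_nx_n^H+(t-1)\beta I,\qquad d_n=w_n(tB)-w_n(A)\ge0. \tag{6}
$$

Suppose $\beta>0$. If $t>1$, then (6) makes $D$ positive definite, which is impossible. Hence $t\le1$ and $A\preceq B$. By symmetry, $A=B$.

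Suppose $\beta=0$ and $N>m$. The matrix

$$
E=A^{-1}-(tB)^{-1}=A^{-1}D\,(tB)^{-1}
$$

is positive semidefinite and has the same rank as $D$. If $d_n=0$, then $x_n^HEx_n=0$, so $x_n\in\ker E$. If $d_n>0$, then (6) shows that $x_n$ is orthogonal to $\ker D$, so $x_n\in\operatorname{Im}D$. Thus

$$
N\le\nu(\ker E)+\nu(\operatorname{Im}D). \tag{7}
$$

If $D\ne0$, both subspaces are nonzero and proper, and their dimensions add up to $m$. Then (1) and (7) give $N\le m$, a contradiction. Hence $D=0$ and $A=tB$. ∎

## Appendix C: Samples not in general position

The same proof recovers the sharp existence criterion of [9], whose sufficiency is also in [8]. It also gives the limit under the usual subspace condition for the FPE.

**Proposition C.1.** *Let $x_1,\dots,x_N$ be arbitrary nonzero vectors.*

1. *For $\beta\in(0,1]$, Eq. (2) has a solution, necessarily unique, if and only if*

$$
\gamma\,\nu(V)<\dim V\quad\text{for every nonzero proper subspace }V. \tag{8}
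$$

2. *If (8) holds with $\gamma=m/N$, then the conclusions of part 2 of Theorem III.1 hold.*

*Proof.* Let $\Sigma$ solve (2), let $V\neq\{0\}$, and let $\Pi$ be the orthogonal projector onto $\Sigma^{-1/2}V$. Equality in (4) gives

$$
\dim V=\gamma\sum_{n=1}^N\|\Pi z_n\|^2+\beta\operatorname{Tr}(\Pi\Sigma^{-1})>\gamma\,\nu(V),
$$

so (8) is necessary.

In the proofs of existence, uniqueness and the limit, the hypotheses (1), $c<1$ and $N>m$ served only to contradict (5) and (7) for nonzero proper subspaces. Condition (8) contradicts (5) with $c=\gamma$ directly, which proves part 1. If (8) holds with $\gamma=m/N$, then it holds for every $\beta\in(0,1]$, and it contradicts (5) with $c=m/N$. It also makes the right side of (7) smaller than $(N/m)\,m=N$. This proves part 2. ∎

For instance, if $m,N\ge2$ and all samples lie on one line, then (8) reads $\beta>1-1/m$. This is strictly stronger than $\beta>\bar\beta$, so Theorem III.1 does need a hypothesis on the samples.
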